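\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\esssup}{\operatornamewithlimits{ess\,sup}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{Spurious decoupling fields of the Forward-Backward SDE of exponential utility maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the FBSDE of exponential utility maximization in a Bachelier market with $d$ stocks,
non-traded Brownian factors and zero endowment, and those of its decoupling fields which are smooth
functions of time, prices and factors. The field given by the value function is the only one bounded
from above if and only if $d=1$, and the only one of polynomial growth if and only if $d\le2$. For
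the spurious fields we construct, marginal utility is a true martingale, but the strategy is not
optimal. For every $\ve>0$ there is also a spurious field with growth of order at most $2+\ve$ in a
market with one stock whose deterministic volatility vanishes at maturity. Hence quadratic growth
cannot be replaced by a higher power in the uniqueness theorem of Da Lio and Ley.
\end{abstract}

\section{Introduction}

Let $W$ and $B$ be independent Brownian motions of dimensions $d\ge1$ and $m\ge1$ on a probability
space $(\Omega,\mathcal F,P)$, and let $(F_t,\ t\in[0,T])$ be their augmented filtration. The process
$B$ describes non-traded factors. The discounted prices of the $d$ stocks are
$$
S_t=\int_0^t(T-\tau)^k(dW_\tau+\theta\,d\tau),
$$
where $\theta\in\R^d$ and $k\ge0$ is an integer. Our main case is the Bachelier model, $k=0$. The
structure condition $S=M+\int d\la M\ra\lambda$ holds with $M=\int(T-\tau)^kdW_\tau$ and
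$\lambda_t=(T-t)^{-k}\theta$.

The agent has the utility function $U(x)=-e^{-x}$ and the endowment $H=h(S_T,B_T)$, where $h$ is
bounded and continuous. The value function is
$$
V(t,x)=\esssup_{\pi\in\Pi_x}E\Big(U\Big(x+\int_t^T\pi\,dS+H\Big)\Big|F_t\Big).
$$
Here $\Pi_x$ consists of the strategies with integrable terminal utility whose gains are
supermartingales under all local martingale measures of finite relative entropy.

Horst, Hu, Imkeller, R\'eveillac and Zhang \cite{hor}, and Santacroce and Trivellato \cite{ST},
described the optimal wealth for a general utility function by a Forward-Backward SDE (FBSDE). In our
market this system is
\begin{align}
Y_t&=Y_0+\int_0^tZ\,dS-\tfrac12|\theta|^2t+N_t+\tfrac12\la N\ra_t,\qquad Y_T=H,\label{fb}\\
X_t&=x+\int_0^t(\lambda-Z)\,dS,\label{fbx}
\end{align}
where $N$ is a local martingale orthogonal to $M$. Every solution satisfies
\begin{equation}\label{marg}
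U'(X_t+Y_t)=U'(x+Y_0)\,\cE_t,\qquad \cE_t:=\cE_t(-\theta\cdot W-N).
\end{equation}
Equation (\ref{fb}) has exactly one solution with a bounded first component $Y^*$, and
$V(t,x)=U(x+Y^*_t)$; see \cite[Theorem 13]{MS}. For $H=0$ we have $Y^*_t=\frac12|\theta|^2(T-t)$.

A random field $u$ with $u(T,x)=H$ is a decoupling field if the system, started at any time from any
capital, has a solution with $Y_t=u(t,X_t)$. Mania and Tevzadze \cite{MT} connected decoupling fields
with the Backward Stochastic PDE for $V$. Their Theorem 1b) concerns regular fields, that is, fields
of class $C^2$ in $x$ whose semimartingale decomposition can be differentiated in $x$. It states that
if $U'(X+Y)$ is a true martingale for every starting time, then
\begin{equation}\label{ident}
U'(x+u(t,x))=V'(t,x).
\end{equation}
Our aim is to find out how far a decoupling field identifies the value function in this way. We ask
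this for the fields which one obtains by solving a PDE.

\medskip
{\bf Definition 1.} A {\it Markov field} is a continuous function $g$ on $[0,T]\times\R^d\times\R^m$,
of class $C^{1,2}$ for $t<T$, such that $Y_t=g(t,S_t,B_t)$ is the first component of a solution of
(\ref{fb}). It is {\it spurious} if $Y\ne Y^*$.
\medskip

Since (\ref{fb}) does not contain $X$, a Markov field gives the decoupling field $u(t,x)=Y_t$. This
field is regular, being an It\^o process which does not depend on $x$. By the It\^o formula, $g$ is a
Markov field if and only if
$$
v(t,s,y)=\tfrac12|\theta|^2t-g(T-t,s,y)
$$
is a classical solution of
\begin{equation}\label{pde}
v_t=\tfrac12t^{2k}\Delta_sv+\tfrac12\Delta_yv+\tfrac12|\nabla_yv|^2,\qquad v(0,\cdot)=-h.
\end{equation}

Let us recall what is known, taking $k=0$ and $h=0$. If $v$ depends only on $(t,y)$, then $e^v$ is a
positive solution of the heat equation, and $v=0$ by Widder's theorem \cite{Wi}. If $v$ depends only
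on $(t,s)$, then it solves the heat equation itself. Tychonoff's example \cite{Ty} then gives a
spurious field, but it is unbounded on both sides and is not $O(e^{C|s|^2})$ for any $C$. A one-sided
bound excludes all such examples. For functions of both variables, Da Lio and Ley
\cite[Theorem 2.1]{DL} proved uniqueness in the class $|v|\le C(1+|s|^2+|y|^2)$, for a family of
Bellman equations containing (\ref{pde}) with any $k$. The related results for BSDEs \cite{BH,DHR}
require exponential moments. For general utilities, Fromm and Imkeller \cite{FI} proved uniqueness
among decoupling fields which are Lipschitz in the state variables.

The two special cases suggest that a one-sided bound should always suffice. We show that this depends
on the number of stocks. For $k=0$ and $H=0$ our results are as follows.
\begin{itemize}
\item If $d=1$, no spurious Markov field is bounded from above.
\item If $d=2$, no spurious Markov field has polynomial growth. For every $\ve>0$ there is one which
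is bounded from above and is $O(e^{\ve|y|})$.
\item If $d\ge3$, there is one which is bounded from above and has polynomial growth, of order at
most $6$ for $d=3$, $4$ for $d=4$ and $10/3$ for $d\ge5$.
\end{itemize}
For $d=1$ and $k\ge1$ we obtain growth of order at most $2+4/(2k-1)$. So the exponent $2$ in
\cite[Theorem 2.1]{DL} is optimal, even for nonnegative $C^\infty$ solutions with zero data. In all
the examples $\cE$ is a true martingale, and the example for $d=2$ shows that (\ref{ident}) does not
follow from the hypotheses of \cite[Theorem 1b)]{MT}.

The mechanism differs from that in \cite{Xi}, where a second solution comes from a state process which
is a strict local martingale. It also differs from the examples for the Burgers equation in
\cite{Di,Je}, where the initial value is attained only in a weak sense. Our state process is Gaussian,
and our solutions are smooth up to the initial time.

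The spurious fields are constructed in section 2, and uniqueness is proved in section 3.

\section{Construction of spurious decoupling fields of FBSDE (\ref{fb})--(\ref{fbx})}

{\bf Theorem 1.} Let $H=0$ and suppose that either

a) $k=0$, $d\ge2$ and $\Phi(y)=e^{\ve|y|}$ with an arbitrary $\ve>0$, or

b) $D:=(2k+1)\min(d,5)\ge3$ and $\Phi(y)=(1+|y|)^{2D/(D-2)}$.

\noindent Then (\ref{pde}) has a solution $v\in C^\infty([0,T]\times\R^{d+m})$ such that
$$
0<v(t,s,y)\le C\Phi(y),\qquad 0<t\le T,
$$
and the corresponding Markov field is spurious. For the associated solution of (\ref{fb}),
(\ref{fbx}), the process $\cE$ is a true martingale, and $\sup|X|$, $\sup|Y|$, $\la Z\cdot M\ra_T$
and $\la N\ra_T$ have finite moments of all orders.
\medskip

A solution in fewer variables is also a solution in more variables. So we assume that $m=1$, that
$d=2$ in case a), and that $d\le5$ in case b). Put
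$$
n=2k+1,\qquad \cL=\partial_t-\tfrac12t^{2k}\Delta_s,
$$
and consider, in the sense of distributions, the equations
\begin{equation}\tag{$E_\nu$}
\cL w=\tfrac\nu2w_{yy}+\tfrac12w_y^2,\qquad 0\le\nu\le1.
\end{equation}
Equation $(E_1)$ is the one in (\ref{pde}). The derivative of $(E_0)$ in $y$ is a reduced
diffusion-convection equation of the kind studied in \cite{EVZ}. It has a finite speed of propagation
in $y$. We shall find a solution of $(E_0)$ whose support arrives from $y=+\infty$ in finite time,
much as in the focusing problem for the porous medium equation \cite{AG}. Then we restore the term
$w_{yy}$.

Let $I\subset(0,\infty)$ be an interval. We call a continuous function $w$ on $I\times\R^{d+1}$
{\it tame} if $|w|+w_y^2\le C(1+y^2)$ on compact subintervals of $I$, and if
$|\nabla_sw|\le C(1+y^2)$ locally in $(t,s)\in\operatorname{int}I\times\R^d$. Derivatives are
understood in the weak sense. Let $\cK(I)$ be the class of continuous functions which are convex and
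nondecreasing in $y$ and satisfy $0\le w\le C(1+y^2)$ on compact subintervals. By convexity they also
satisfy $0\le w_y\le C'(1+|y|)$.

Denote by $\Gamma_{\tau,t}$ the convolution in $s$ with the centered Gaussian law of variance
$(t^n-\tau^n)/n$ in each coordinate. Denote by $G_t$ the convolution in $y$ with the centered Gaussian
law of variance $t$. A solution $w\in\cK(I)$ of $(E_\nu)$ has polynomial growth, hence satisfies
Duhamel's formula
\begin{equation}\label{duh}
w(t)=\Gamma_{t_0,t}G_{\nu(t-t_0)}w(t_0)
+\frac12\int_{t_0}^t\Gamma_{\tau,t}G_{\nu(t-\tau)}w_y^2(\tau)\,d\tau .
\end{equation}
Differentiating the kernel in $s$ we see that $w$ is tame. Then (\ref{duh}) shows that $w$ is locally
H\"older continuous in $t$ in the interior of $I$. The constants depend on the bound for $w$, but not
on $\nu$. Therefore a sequence of such solutions, with common bounds and with $\nu_j\to\nu$, has a
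subsequence which converges locally uniformly in the interior. By convexity the $y$-derivatives
converge almost everywhere, so the limit solves $(E_\nu)$. We refer to this fact as {\it compactness}.

\medskip
{\bf Lemma 1.} Let $t_0>0$ and $I=[t_0,\infty)$.

(i) Let $\nu>0$. If a tame subsolution of $(E_\nu)$ lies below a tame supersolution at time $t_0$,
then it does so on $I$.

(ii) Let $\overline w$ be a tame supersolution of $(E_0)$, and let $\underline w$ be a tame solution
of $(E_0)$ which is convex in $y$. Let $\phi\ge0$ be continuous, convex and nondecreasing in $y$, with
$\underline w(t_0)\le\phi\le\overline w(t_0)$. Then for every $\nu\in[0,1]$ equation $(E_\nu)$ has a
solution $w\in\cK(I)$ such that
$$
w(t_0)=\phi,\qquad \underline w(t)\le w(t)\le G_{\nu(t-t_0)}\overline w(t).
$$

{\it Proof.} (i) On a bounded time interval, the subsolution minus the supersolution is a weak
subsolution $e$ of a linear equation $\cL e=\frac\nu2e_{yy}+be_y$ with $|b|\le C(1+|y|)$. So is
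$e-\delta\exp(Kt)(1+|s|^2+y^2)^2$, for a large $K$ and all $\delta>0$. The latter function is negative
at $t_0$ and outside a bounded set. We apply the weak maximum principle \cite{LSU} and let
$\delta\to0$.

(ii) Let first $\nu>0$. By Jensen's inequality $G_{\nu(t-t_0)}\overline w$ is a tame supersolution of
$(E_\nu)$, and by convexity $\underline w$ is a subsolution. The functions
$$
\phi_j(s,y)=\inf_{y'}\big(\phi(s,y')+j|y-y'|\big)
$$
are continuous and increase to $\phi$. They are convex in $y$, with slopes in $[0,j]$.

Replace $w_y^2$ in (\ref{duh}) by a bounded Lipschitz function of $w_y$ which agrees with it for
$|w_y|\le j$. The contraction principle, applied to $w_y$ in $L^\infty$, gives a global tame solution
$w^j$ with initial value $\phi_j$. The maximum principle, applied to differences of $y$-translates,
gives $0\le w^j_y\le j$. Hence $w^j$ solves $(E_\nu)$. The average of $w^j(t,s,y+z)$ and
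$w^j(t,s,y-z)$ is a supersolution which dominates $w^j$ at $t_0$. By (i), $w^j$ is convex in $y$, and
$0\le w^j\le G_{\nu(t-t_0)}\overline w$.

Compactness gives a limit $w$. Formula (\ref{duh}) passes to the limit by dominated convergence, so
$w$ attains the value $\phi$ continuously. By (i), $w\ge\underline w$. The case $\nu=0$ follows in the
same way by letting $\nu\to0$.\qed

\medskip
{\bf Lemma 2.} Let $w\in\cK([t_0,t_1])$ solve $(E_0)$. If $w(t_0,\cdot,y_0)\equiv0$ and $w_y\le c$ for
$y<y_0$, then $w\big(t_1,\cdot,y_0-\frac c2(t_1-t_0)\big)\equiv0$.

{\it Proof.} For $y<y_0$ the function $\tilde w(t,s,y)=w(t,s,y-\frac c2(t-t_0))$ is bounded, vanishes
at $t_0$, and satisfies $\cL\tilde w=\frac12\tilde w_y(\tilde w_y-c)\le0$. We integrate against a
nonnegative test function of $y$ and use the maximum principle for $\cL$.\qed
\medskip

In case b) we need a rapidly decaying self-similar solution of the Fujita equation $\cL a=a^2$. Such
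solutions go back to Haraux and Weissler \cite{HW}. The next lemma is known; we include the variational
argument of Escobedo and Kavian \cite{EK} in our normalization.

\medskip
{\bf Lemma 3.} Let $d\le5$ and $D=nd>2$. Then $\cL a=a^2$ has a smooth solution of the form
\begin{equation}\label{a}
a(t,s)=t^{-1}f(t^{-n/2}s),\qquad 0<f(\xi)\le Ce^{-|\xi|^2/4}.
\end{equation}

{\it Proof.} The equation for $f$ is $\Delta f+n\,\xi\cdot\nabla f+2f+2f^2=0$. For
$\psi=e^{n|\xi|^2/4}f$ it becomes
\begin{equation}\label{psi}
-\Delta\psi+\Big(\frac{n^2|\xi|^2}4+\frac D2-2\Big)\psi=2e^{-n|\xi|^2/4}\psi^2.
\end{equation}
The operator on the left is a harmonic oscillator with lowest eigenvalue $D-2>0$. Since $d\le5$, its
form domain is compactly embedded in $L^3$. So its quadratic form has a nonnegative minimizer under the
constraint $\int e^{-n|\xi|^2/4}|\psi|^3=1$, and a positive multiple $\psi$ of this minimizer solves
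(\ref{psi}). We have $-\Delta\psi\le(2+2\psi)\psi$ with $\psi\in L^2\cap L^3$ and $3>d/2$. By local
elliptic estimates $\psi$ is bounded and smooth. It is positive by the strong maximum principle.\qed

\medskip
{\it Proof of Theorem 1.} In case b) let $a$ be given by Lemma 3 and put $\beta=(D-2)/4$. In case a)
put
$$
a(t,s)=\mu t^{-1}e^{-|s|^2/2t},\qquad \mu=8/\ve .
$$
This function is also of the form (\ref{a}), and it satisfies $\cL a=0$.

\smallskip
{\it Step 1. A moving front for $t\ge1$.} We apply Lemma 1(ii) with $\nu=0$ and $t_0=1$. In case a) we
take $\phi=a(1,s)y_+$ and
$$
\overline w=a\cdot\Big(y+\frac\mu2\log t\Big)_+,\qquad
\underline w=ay+\frac12\int_1^t\Gamma_{\tau,t}a^2(\tau)\,d\tau .
$$
Here $\overline w$ is a supersolution because $a\le\mu/t$. In case b) we take
$\phi=\frac12a(1,s)(y_+^2-1)_+$ and the two solutions
$$
\overline w=\tfrac12ay_+^2,\qquad \underline w=\tfrac12\big(ay_+^2-\Gamma_{1,t}a(1)\big).
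$$
Let $w$ be the resulting solution of $(E_0)$. We define its front by
$$
\ell(t)=\sup\{y:\ w(t,\cdot,y)\equiv0\}.
$$

In case a), the bound $w\le\overline w$ gives $\ell(t)\ge-\frac\mu2\log t$ and, by convexity,
$w_y\le a$. We have $\int a\,ds=2\pi\mu$ and $\int a^2ds=\pi\mu^2/t$. If $w(t,\cdot,y)\equiv0$,
then integration of $\underline w\le0$ in $s$ gives $2\pi\mu y+\frac12\pi\mu^2\log t\le0$. Hence
$\ell(t)\le-\frac\mu4\log t$.

In case b), $\Gamma_{1,t}a(1)\le Ct^{-D/2}$, since $a(1)$ is bounded and integrable. As
$a(t,0)=f(0)/t$, the inequality $w\ge\underline w$ at $s=0$ gives $\ell(t)\le Ct^{-\beta}$. On the
other hand $w=0$ for $y\le0$, and for $y>0$, $t\ge1$ convexity gives
$$
w_y(t,s,y)\le w(t,s,2y)/y\le 2ay\le C'y .
$$
By Lemma 2, $\ell(t)\ge\ell(t_0)/2$ for $0\le t-t_0\le1/C'$. Since $\ell(1)=1$, the front is bounded
away from zero on bounded time intervals.

Thus in both cases the function
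$$
q(t)=\ell(t)+\frac\mu4\log t\quad\text{in a)},\qquad q(t)=\log\ell(t)+\beta\log t\quad\text{in b)}
$$
is bounded from above on $[1,\infty)$, and from below on bounded intervals.

\smallskip
{\it Step 2. A front coming from infinity.} There are $t_j\to\infty$ and $C_0\ge0$ such that
\begin{equation}\label{rec}
q(t_j)\le q(t)+C_0,\qquad 1\le t\le t_j .
\end{equation}
Indeed, if $q$ is bounded, any sequence will do. Otherwise we choose $t_j\in[1,j]$ with
$q(t_j)\le\inf_{[1,j]}q+1$. Then $q(t_j)\to-\infty$, and so $t_j\to\infty$.

For $t\ge1/t_j$ put
\begin{align*}
w_j(t,s,y)&=t_j\,w\big(t_jt,\ t_j^{n/2}s,\ \ell(t_j)+y\big)&&\text{in case a)},\\
w_j(t,s,y)&=t_j\,\ell(t_j)^{-2}\,w\big(t_jt,\ t_j^{n/2}s,\ \ell(t_j)y\big)&&\text{in case b)}.
\end{align*}
These functions solve $(E_0)$. Their fronts $\ell_j$ satisfy $\ell_j(1)=0$ in case a) and $\ell_j(1)=1$
in case b). By (\ref{rec}),
\begin{equation}\label{front}
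\ell_j(t)\ge\gamma(t)\quad\text{for }1/t_j\le t\le1,\qquad
\gamma(t)=\begin{cases}\frac\mu4\log\frac1t-C_0&\text{in a)},\\ e^{-C_0}t^{-\beta}&\text{in b)}.\end{cases}
\end{equation}
Note that $t_ja(t_jt,t_j^{n/2}s)=a(t,s)$. In case a) we therefore have $\partial_yw_j\le a$, and Lemma
2 gives $\ell_j(t)\ge-\mu t$ for $t\ge1$. Consequently, for all $t\ge1/t_j$,
\begin{equation}\label{bound}
w_j\le a\cdot(y+C_0+\mu t)_+\quad\text{in a)},\qquad w_j\le\tfrac12ay_+^2\quad\text{in b)}.
\end{equation}
By compactness a subsequence converges to a solution $w_\infty\in\cK((0,\infty))$ of $(E_0)$. It obeys
(\ref{bound}) and vanishes for $t\le1$, $y\le\gamma(t)$.

Let us show that $w_\infty\not\equiv0$. Choose $t_0\in(0,1)$ with $\gamma(t_0)\ge2$, and let
$t_j>1/t_0$. Suppose that $w_j(t,s,3)\le1$ for all $t\in[t_0,1]$ and all $s$. Then
$\partial_yw_j\le1$ for these $t$ and $y<2$, and Lemma 2 gives $\ell_j(1)\ge3/2$, which is false. So
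$w_j(t,s,3)>1$ at some point with $t\in[t_0,1]$. By (\ref{bound}) and the decay of $f$, these points
lie in a compact set which does not depend on $j$. Hence $w_\infty\ge1$ somewhere.

\smallskip
{\it Step 3. Return to equation (\ref{pde}).} For $t_0>0$ we apply Lemma 1(ii) with $\nu=1$,
$\underline w=\overline w=w_\infty$ and $\phi=w_\infty(t_0)$. By convexity
$G_{t-t_0}w_\infty(t)\le G_tw_\infty(t)$. Letting $t_0\to0$, we obtain by compactness a solution
$v\in\cK((0,\infty))$ of $(E_1)$ with
\begin{equation}\label{sand}
w_\infty(t)\le v(t)\le G_tw_\infty(t),\qquad t>0 .
\end{equation}
It is smooth for $t>0$ by interior regularity \cite{LSU}. It is also positive. Indeed, if
$v(t_1,s,y)=0$, then (\ref{duh}) gives $v(t)\equiv0$ for $t<t_1$, and Lemma 1(i) gives $v\equiv0$.
This contradicts (\ref{sand}).

If $t\le1$ and $w_\infty(t,s,y)>0$, then $y>\gamma(t)$. This means that $1/t\le Ce^{\ve y/2}$ in case
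a), and that $1/t\le Cy^{1/\beta}$ in case b). Since $a\le C/t$ and $2+1/\beta=2D/(D-2)$, it follows
from (\ref{bound}) that $w_\infty\le C\Phi(y)$ for $t\le T$. As $\Phi(y+z)\le\Phi(y)\Phi(z)$,
(\ref{sand}) gives $v\le C\Phi(y)$ for $t\le T$.

It remains to examine $t\to0$. Let $|y|\le R$, and let $t$ be so small that $\gamma(t)\ge R+1$. Then
$$
v(t,s,y)\le C\Phi(R)\int_1^\infty\Phi(z)\,t^{-1/2}e^{-z^2/2t}dz\le C_Re^{-1/4t}.
$$
By convexity a bound of the same form holds for $v_y$. The function
$$
(t,s,y)\mapsto v(\tau t,\ s_0+\tau^{n/2}s,\ y_0+\tau^{1/2}y)
$$
solves $(E_1)$, which is uniformly parabolic for $1/2\le t\le1$. By interior estimates each of its
derivatives at $(1,0,0)$ is $O(e^{-1/4\tau})$, locally uniformly in $(s_0,y_0)$. Undoing the scaling
costs only a power of $\tau$. So all derivatives of $v$ tend to zero locally uniformly as $t\to0$, and
$v$ extends to a $C^\infty$ solution of (\ref{pde}) with $h=0$. The field is spurious because
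$Y_0=Y^*_0-v(T,0,0)<Y_0^*$.

\smallskip
{\it Step 4. The solution of the FBSDE.} We have
$$
Z_t=-\nabla_sv(T-t,S_t,B_t),\qquad N_t=-\int_0^tv_y(T-\tau,S_\tau,B_\tau)\,dB_\tau .
$$
By (\ref{bound}) and (\ref{sand}), $v\le Ca(t,s)(1+y^2)$ for $t\le T$. Convexity then gives
$$
0\le v_y\le Ca(t,s)(1+|y|).
$$
Since $S_T\ne0$ a.s., (\ref{a}) shows that $\sup_{t<T}a(T-t,S_t)<\infty$ a.s. This supremum depends
only on $W$. Thus, conditionally on $W$, the integrand of $N$ has linear growth in $B$, and Bene\v s's
criterion \cite[Corollary 3.5.16]{KS} gives $E(\cE_T(-N)|W)=1$. Since
$\cE=\cE(-\theta\cdot W)\cE(-N)$, we get $E\cE_T=1$. So $\cE$ is a martingale.

Under the measure $dQ^0=\cE_T(-\theta\cdot W)dP$ the process
$$
v(T-t,S_t,B_t)=v(T,0,0)-(Z\cdot S)_t-N_t-\tfrac12\la N\ra_t
$$
is a nonnegative supermartingale. Its supremum has all moments, because $v\le C\Phi$. By the
Garsia--Neveu inequality its increasing part $\frac12\la N\ra_T$ has all moments too. By the
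Burkholder--Davis--Gundy inequalities and the last identity, the same is true of $\sup|N|$,
$\sup|Z\cdot S|$ and $\la Z\cdot M\ra_T$, and hence of $\sup|X|$ and $\sup|Y|$. Since $dP/dQ^0$ has all
moments, the assertion holds under $P$.\qed

\medskip
{\bf Corollary 1.} For the fields of Theorem 1 put $\kappa=e^{v(T,0,0)}>1$. Then the strategy
$\lambda-Z$ belongs to $\Pi_x$, and
$$
U'(x+u(0,x))=\kappa V'(0,x),\qquad EU(X_T)=\kappa V(0,x)<V(0,x).
$$
In case a), $U'(X+Y)$ is a true martingale for every starting time and capital. Hence (\ref{ident})
can fail under the hypotheses of \cite[Theorem 1b)]{MT}.

{\it Proof.} The two equalities follow from $Y_0=Y_0^*-\log\kappa$, from $U=-U'$ and from
(\ref{marg}). Since $Y$ is bounded from above, (\ref{marg}) also gives $e^{-X}\le C\cE$, so that
$e^{X^-}$ is of class (D). By the inequality $bz\le e^b+z\log^+z$ for $z\ge0$, the process $X^-$ is of
class (D) under every local martingale measure of finite entropy. So $X$ is a supermartingale under
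each of them.

For the solution started at time $t_0$ from $x$ we have
$$
U'(X_t+Y_t)=e^{-x-Y_{t_0}}\,\cE_t/\cE_{t_0}.
$$
In case a), (\ref{bound}) and (\ref{sand}) give $v(t,s,y)\le C_t(1+|y|)$, so $e^{-Y_{t_0}}$ is
integrable.\qed

\medskip
{\bf Remark 1.} In case b) the restarted process is a martingale after division by its initial value.
We do not claim that this initial value is integrable when $t_0>0$.

\medskip
{\bf Remark 2.} The step of the proof in \cite{MT} which fails here is the identification of
$E(U'(X_T+H)|F_t)$ with $V'(t,X_t)$. It presupposes that $X$ is optimal. In our examples
$E\,U'(X_T)^p=\infty$ for all $p>1$. Otherwise, by H\"older's inequality, both $X$ and the optimal
wealth $x+\theta\cdot W_t+|\theta|^2t$ would be martingales under $\cE_T\,dP$, and $X$ would be optimal
by concavity. So there is no conflict with \cite{hor,ST}, where $U'(X_T+H)$ is assumed to be square
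integrable.

\section{Uniqueness of Markov fields in markets with one or two stocks}

In this section $k=0$, while $m$ and the bounded continuous function $h$ are arbitrary. We show that
for $k=0$ the restrictions on $d$ in Theorem 1 cannot be relaxed.

\medskip
{\bf Theorem 2.} Let $k=0$ and let $g$ be a Markov field such that $g\le Ce^{C(|s|^2+|y|^2)}$.
Suppose that either

a) $d=1$, or

b) $d=2$ and there is $p$ such that, for every $R$,
$$
g(t,s,y)\ge-C_R(1+|y|)^p\qquad\text{for }|s|\le R .
$$
Then $g(t,S_t,B_t)=Y^*_t$. In particular (\ref{ident}) holds.
\medskip

No martingale condition is assumed here. Some bound on $g$ is needed because of Tychonoff's example.

The function $v$ is a supersolution of the heat equation with bounded initial value, and
$v\ge-Ce^{C(|s|^2+|y|^2)}$. By Tychonoff's maximum principle it is bounded from below. Adding a
constant, we assume from now on that
$$
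v\ge0,\qquad v(0,\cdot)\le h_0 .
$$
It suffices to prove that $v\le h_0$, since the bounded solution of (\ref{fb}) is unique.

We shall use the following inequality. Let $(W,B)$ be a Brownian motion on any filtered probability
space, let $\tau<t$, and let $\alpha$ be a progressive $\R^m$-valued process with
$E\int_0^\tau|\alpha|^2<\infty$. Then
\begin{equation}\label{ctrl}
v(t,s,y)\ge E\Big[v\Big(t-\tau,\ s+W_\tau,\ y+B_\tau+\int_0^\tau\alpha\Big)
-\frac12\int_0^\tau|\alpha|^2\Big].
\end{equation}
Indeed, by the It\^o formula the process in brackets has the drift $-\frac12|\nabla_yv-\alpha|^2$, and
it is bounded from below by an integrable random variable.

\medskip
{\bf Definition 2.} For a point $(t,s,y)$ and $r>0$ put $\Lambda=v(t,s,y)$ and $\rho=r\sqrt\Lambda$.
Let $K^2=8(d+4m+8)$. The point is {\it $r$-balanced} if $\Lambda\ge1+2h_0$ and $v\le2\Lambda$ on the
cylinder
\begin{equation}\label{cyl}
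(t-r^2)_+\le t'\le t,\qquad |s'-s|\le Kr,\qquad |y'-y|\le K\rho .
\end{equation}

{\bf Lemma 4.} There is an absolute constant $c\in(0,1)$ such that at every $r$-balanced point
$$
v(t,s',y')\ge\Lambda/2\qquad\text{for }|s'-s|\le cr,\quad |y'-y|\le c\rho .
$$

{\it Proof.} Let $\tau_0<t$, $\tau_0\le r^2$. Run the controlled process in (\ref{ctrl}) with the
feedback $\alpha=\nabla_yv$. Let $\zeta$ be the minimum of $\tau_0$ and the time at which it reaches
the lateral boundary of (\ref{cyl}), and put $\alpha=0$ after $\zeta$. Write $v^\tau$ for the value of
$v$ along the path, $J_\tau=\frac12\int_0^\tau|\alpha|^2$ and $J=J_{\tau_0}$.

The process $v^{\tau\wedge\zeta}-J_\tau$ is a martingale. Hence $EJ\le\Lambda$ and
$E(J-J_\tau|F_\tau)\le2\Lambda$, which gives
$$
EJ^2=2E\int_0^{\tau_0}(J-J_\tau)\,dJ_\tau\le4\Lambda^2 .
$$
We have $|\int_0^\tau\alpha|\le r\sqrt{2J}$. So $\zeta<\tau_0$ implies that $\sup|W|\ge Kr$, or
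$\sup|B|\ge K\rho/2$, or $J\ge K^2\Lambda/8$, the suprema being taken over $[0,\tau_0]$. By the
inequalities of Doob and Markov,
$$
P(\zeta<\tau_0)\le(d+4m+8)/K^2=1/8 .
$$
Therefore $\eta=v^{\tau_0}1_{\{\zeta=\tau_0\}}-J$ satisfies
$$
E\eta\ge\tfrac34\Lambda,\qquad \|\eta\|_2\le4\Lambda .
$$
If $t\le r^2$, then letting $\tau_0\uparrow t$ we get $h_0\ge\frac34\Lambda$, which is false. So
$t>r^2$, and we take $\tau_0=r^2$.

Put $b_1=(s-s')/r^2$ and $b_2=(y-y')/r^2$. The process $(W_\tau+b_1\tau,B_\tau)$ is a Brownian motion
under $\Xi\,dP$, where $\Xi=\cE_{r^2}(-b_1\cdot W)$, and $\|\Xi-1\|_2^2\le e^{c^2}-1$. We apply
(\ref{ctrl}) at $(t,s',y')$ to this Brownian motion and to the control $\alpha+b_2$. At time $r^2$ the
new path ends at the same point as the old one. Its cost is at most
$$
J+c\sqrt{2J\Lambda}+\tfrac12c^2\Lambda\le J+c(J+\Lambda).
$$
Since $v\ge0$, we obtain
$$
v(t,s',y')\ge E\big[\Xi\,(\eta-c(J+\Lambda))\big]
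\ge\Lambda\Big(\frac34-4\|\Xi-1\|_2-3c\|\Xi\|_2\Big).
$$
For small $c$ this is at least $\Lambda/2$.\qed
\medskip

The next lemma bounds $v$ at balanced points. For $d=2$ it gains a logarithm. This reflects the fact
that the quadratic nonlinearity is critical in the sense of Fujita \cite{Fu} in dimension two.

\medskip
{\bf Lemma 5.} Let $0<\delta<\min(1,T/2)$. There is a constant $C_1$, depending on $v$ and $\delta$,
with the following property. Put $\Theta(s)=e^{C_1(1+|s|^2)}$ and $L_r=\log(\delta/2r^2)$. At every
$r$-balanced point with $t\le T-2\delta$ and $r^2\le\delta/6$,
\begin{equation}\label{one}
\Lambda r^d\le\Theta(s)+C_1\big(|y|^2+\log^+(1/\rho)\big).
\end{equation}
If in addition $d=2$ and $\rho\ge1$, then
\begin{equation}\label{two}
\rho^2\le\Theta(s)+C_1(1+|y|)^2/L_r .
\end{equation}

{\it Proof.} The constants below do not depend on the point or on $r$. We apply (\ref{ctrl}) at
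$(T,0,0)$ with $\alpha=0$ and $\tau=T-t-\delta\ge\delta$. The lower bound for the Gaussian density
yields a point $(s_0,y_0)$ such that
\begin{equation}\label{base}
|s_0-s|\le1,\qquad |y_0|\le1,\qquad v(t+\delta,s_0,y_0)\le e^{C(1+|s|^2)} .
\end{equation}
We now use (\ref{ctrl}) at $(t+\delta,s_0,y_0)$ with $\tau=\delta$, for two different controls. The
event $A=\{|s_0+W_\delta-s|\le cr\}$ satisfies $c_1r^d\le P(A)\le Cr^d$.

To prove (\ref{one}), we condition on $A'=\{|y_0+B_\delta-y|\le c\rho\}$. Under the conditional law
$B=\tilde B+\int\alpha$, where $(W,\tilde B)$ is a Brownian motion. By F\"ollmer's formula \cite{Fo},
the energy of $\alpha$ equals the relative entropy of the conditional law:
$$
\frac12E\int_0^\delta|\alpha|^2=-\log P(A')\le C\big(1+|y|^2+\log^+(1/\rho)\big).
$$
By Lemma 4 the terminal value of $v$ is at least $\Lambda/2$ on $A$. So (\ref{ctrl}) and (\ref{base})
give (\ref{one}).

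To prove (\ref{two}), we move the factor only while the price is close to $s$. For
$r^2\le\tau\le\delta/2$ put
$$
A_\tau=\{|s_0+W_{\delta-\tau}-s|\le\sqrt\tau\},\qquad
\Sigma=\int_{r^2}^{\delta/2}1_{A_\tau}\frac{d\tau}\tau\le L_r .
$$
As $d=2$, we have $c_2\tau\le P(A_\tau)\le C\tau$, and $P(A|A_\tau)\ge c_2r^2/\tau$ by the Markov
property. Hence for any $\vartheta>0$
$$
c_2^2r^2L_r\le E(\Sigma1_A)\le\vartheta L_rP(A)+L_rP(A,\ \Sigma\ge\vartheta L_r).
$$
We fix $\vartheta$ so small that $\vartheta P(A)\le c_2^2r^2/2$ for all $r$. Then
$P(A,\ \Sigma\ge\vartheta L_r)\ge c_2^2r^2/2$. Use the control
$$
\alpha_{\delta-\tau}=\frac{y-y_0}{\vartheta L_r\,\tau}\,1_{A_\tau},\qquad r^2\le\tau\le\delta/2,
$$
until its integral reaches $y-y_0$, and put $\alpha=0$ at all other times. It is adapted, and
$$
E\int_0^\delta|\alpha|^2\le\frac{|y-y_0|^2}{\vartheta^2L_r^2}
\int_{r^2}^{\delta/2}\frac{C\tau}{\tau^2}\,d\tau\le\frac{C'(1+|y|)^2}{L_r}.
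$$
Consider the event $A\cap\{\Sigma\ge\vartheta L_r\}\cap\{|B_\delta|\le c\}$. By independence its
probability is at least $c_3r^2$. On this event the factor ends within distance $c\le c\rho$ of $y$,
so the terminal value of $v$ is at least $\Lambda/2$. Since $\Lambda r^2=\rho^2$, inequalities
(\ref{ctrl}) and (\ref{base}) give (\ref{two}).\qed

\medskip
{\it Proof of Theorem 2.} The first two steps are doubling arguments of the type used in \cite{PQS}.
If $v\ge1+2h_0$ at a point which is not $r$-balanced, then the cylinder (\ref{cyl}) contains a point
where $v$ is more than twice as large.

\smallskip
{\it Step 1. Reduction of a) to b).} Let $d=1$. Suppose that at some point with $t_0\le T-2\delta$ and
$|s_0|\le R$
$$
\Lambda_0:=v(t_0,s_0,y_0)\ge C_R(1+|y_0|)^6 .
$$
Consider any point with $t\le t_0$, $|s-s_0|\le1$, $|y-y_0|\le1$ and $\Lambda\ge\Lambda_0$. Take
$r=\Lambda^{-2/3}$, so that $\rho=\Lambda^{-1/6}$. Then (\ref{one}) reads
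$$
\Lambda^{1/3}\le\Theta(s)+C_1\big(|y|^2+\tfrac16\log\Lambda\big),
$$
which is false if $C_R$ is large. So no such point is $r$-balanced. Starting from $(t_0,s_0,y_0)$, we
can therefore double the value of $v$ repeatedly. The $j$-th step changes $s$ and $y$ by at most
$K(2^jC_R)^{-1/6}$. For large $C_R$ the sum of these numbers is less than $1$, so the construction
never stops. Thus $v$ is unbounded on a compact set, which is impossible.

We conclude that $v\le C_R(1+|y|)^6$ for $|s|\le R$ and $t\le T-2\delta$. Regarded as a function of two
price variables, $v$ solves (\ref{pde}) with $d=2$ and has the growth required in b) on
$[0,T-2\delta]$. Since $\delta$ is arbitrary, it remains to prove that $v\le h_0$ in case b).

\smallskip
{\it Step 2. From polynomial to quadratic growth in $y$.} Let $d=2$. We may assume that $p\ge4$. Choose
$\ve\in(0,1)$ such that $(1+K\ve)^p<2$. For a point $(t_0,s_0,y_0)$ with $t_0\le T-2\delta$ put
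$$
R_0=1+|y_0|+\frac2\ve\max_{|s-s_0|\le1}\Theta(s)^{1/2},\qquad R_j=(1+K\ve)^jR_0 .
$$
Choose $C_2\ge\max(1+2h_0,6/\delta)$, independently of the point, so large that
$$
KC_2^{-1/2}\sum_{j\ge0}2^{-j/4}\le1,\qquad
\frac{C_1}{L_r}\le\frac{\ve^2}2\quad\text{for }r\le C_2^{-1/2}.
$$
Suppose that $v(t_0,s_0,y_0)\ge C_2R_0^2$. We construct points $(t_j,s_j,y_j)$ with $t_j\le t_0$,
$$
1+|y_j|\le R_j,\qquad \Lambda_j:=v(t_j,s_j,y_j)\ge2^jC_2R_0^2,
$$
and $|s_{j+1}-s_j|\le KC_2^{-1/2}2^{-j/4}$. In particular $|s_j-s_0|\le1$.

Given the $j$-th point, take $\rho=\ve R_j\ge1$ and $r=\rho\Lambda_j^{-1/2}$. Since
$R_j\le2^{j/4}R_0$, we have $r\le C_2^{-1/2}2^{-j/4}$. The right-hand side of (\ref{two}) is at most
$\rho^2/4+\rho^2/2$, so the point is not $r$-balanced. We choose the next point in its cylinder, with
$v>2\Lambda_j$. It has all the required properties.

The growth assumption now gives $2^j\le C(1+K\ve)^{pj}$ for all $j$, contrary to the choice of $\ve$.
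Hence $v(t_0,s_0,y_0)<C_2R_0^2$ at every point with $t_0\le T-2\delta$, that is,
\begin{equation}\label{quad}
v(t,s,y)\le C_3\big(|y|^2+e^{C_3|s|^2}\big),\qquad t\le T-2\delta .
\end{equation}

{\it Step 3. Conclusion.} For $z\in\R^i$ and $t\le1/(8C_3)$ let
$$
\Psi_i(t,z)=(1-4C_3t)^{-i/2}\exp\Big(\frac{2C_3|z|^2}{1-4C_3t}\Big).
$$
This function solves the heat equation $\partial_t\Psi=\frac12\Delta\Psi$. So for every $\sigma>0$
$$
\overline v=h_0+\sigma t+\sigma\Psi_2(t,s)+\log\big(1+\sigma\Psi_m(t,y)\big)
$$
is a strict supersolution of the equation in (\ref{pde}). It exceeds $v$ at $t=0$ and, by
(\ref{quad}), outside a bounded set. The classical maximum principle gives $v\le\overline v$. Letting
$\sigma\to0$ we get $v\le h_0$ for $t\le\min(1/(8C_3),T-2\delta)$. Finitely many repetitions give this
bound on $[0,T-2\delta]$, and we let $\delta\to0$.\qed

\medskip
Theorems 1 and 2 together give the exact number of stocks in two classes of fields.

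\medskip
{\bf Corollary 2.} Let $k=0$ and $H=0$. The function $\frac12|\theta|^2(T-t)$ is the only Markov field
bounded from above if and only if $d=1$. It is the only Markov field of polynomial growth if and only
if $d\le2$.

\medskip
{\bf Remark 3.} For $k=0$ and $d\ge2$ we have not determined the slowest possible growth of a spurious
field. For $d=2$ it lies between polynomial and exponential growth. For $d\ge3$ its order lies between
$2$ and $2D/(D-2)$, where $D=\min(d,5)$. Theorem 2 does not cover decoupling fields which depend on the
wealth $x$ or on the past of $(S,B)$.

\end{document}
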